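# Convergence of Q-learning with linear function approximation is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when Q-learning with linear function approximation converges under a fixed learning policy, and we show that no algorithm can tell. The result holds already for Linear-Q, the version of Q-learning for partially observable Markov decision processes (POMDPs) whose features are the exact beliefs. Let the learning policy be uniform over $A$ actions, and let $\gamma$ be the discount factor. If $\gamma^2A\le 1$, Linear-Q converges with probability 1 on every POMDP with an ergodic hidden chain and a distinguishable state. For every rational $\gamma$ with $\gamma^2A>1$, its convergence on the same class is undecidable. This remains true when finitely many beliefs are reachable and the optimal Q-function is exactly representable. Finally, we give a single POMDP on which the learning process is a universal computer.

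## 1 Introduction

Q-learning with linear function approximation converges on some problems and diverges on others [2, 22]. Much work has gone into locating the boundary. Sufficient conditions have been stated in terms of the approximation architecture [9, 17, 23], the feature covariances [8, 16] and the learning policy [18]. None of them is also necessary.

Melo and Ribeiro [17] proved convergence of a variant of the algorithm for features whose absolute values sum to at most one. They applied it to POMDPs with a distinguishable state. They also remarked that their analysis could be adapted to the Linear-Q algorithm of Littman, Cassandra and Kaelbling [13], which is ordinary linear Q-learning with the belief as feature vector. This is a natural place to expect convergence. Beliefs are sufficient statistics and sum to one, and both the reward and the expected next belief are exactly linear in them.

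In this paper, we determine what can be said about Linear-Q under uniform exploration. Up to the threshold $\gamma^2A=1$ it always converges, by an argument that is essentially known. Our main result is that beyond this threshold the stochastic algorithm can run any program, and its convergence with probability 1 (w.p.1) is undecidable. In particular, the adaptation suggested in [17] is impossible. Our examples are finite MDPs with linear features, so no checkable necessary and sufficient condition exists for linear Q-learning in general.

## 2 The framework of partially observable Markov decision processes

Let $(\mathcal X,\mathcal A,\mathcal Z,\mathsf P,\mathsf O,r,\gamma)$ be a finite POMDP, with actions $\mathcal A=\{0,\dots,A-1\}$, $A\ge2$, and $0<\gamma<1$. Taking action $a$ in state $x$ yields the reward $r(x,a)$. The next state $y$ is drawn from $\mathsf P_a(x,\cdot)$, and an observation is drawn from $\mathsf O_a(y,\cdot)$.

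The *belief* $b_t$ is the conditional law of the state given past actions and observations. Beliefs form an MDP with reward $r(b,a)=\sum_xb(x)r(x,a)$. Its optimal Q-function $Q^*$ is the fixed point of

$$(\mathbf HQ)(b,a)=r(b,a)+\gamma\,\mathbb E\big[\max_uQ(b_{t+1},u)\mid b_t=b,\ a_t=a\big].$$

Throughout, the learning policy draws the actions $a_t$ independently and uniformly. We call a POMDP *regular* if

- the matrix $A^{-1}\sum_a\mathsf P_a$ is irreducible and aperiodic, and
- some observation is emitted exactly when the chain enters a certain state $x^*$.

These are the conditions of [17, Section 4]. The process starts at $x^*$, and a belief is *reachable* if it then occurs with positive probability. From any belief, the chain is at $x^*$ after a fixed number of steps with probability bounded below. Hence the belief chain is uniformly ergodic, and its invariant law charges exactly the reachable beliefs.

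We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $s_+=\max(s,0)$.

## 3 Q-learning with linear function approximation

In this section, we describe the algorithm, state the main result and compare it with earlier work.

### 3.1 The Linear-Q algorithm

The parameter $\theta$ consists of one vector $\theta_a\in\mathbb R^{\mathcal X}$ per action. Put $Q_\theta(b,a)=b\cdot\theta_a$ and $V_\theta(b)=\max_aQ_\theta(b,a)$. At time $t$, Linear-Q changes only the vector of the action taken:

$$\theta_{t+1,a_t}=\theta_{t,a_t}+\alpha_t\,b_t\big[r(b_t,a_t)+\gamma V_{\theta_t}(b_{t+1})-Q_{\theta_t}(b_t,a_t)\big].\tag{3.1}$$

This is the usual linear Q-learning update for the features $b(x)\mathbb I\{u=a\}$ of a pair $(b,u)$. The step sizes are

$$\alpha_t=\alpha_0(t+1)^{-\rho},\qquad 0<\alpha_0\le\tfrac12,\qquad\tfrac56<\rho\le1.\tag{3.2}$$

We say that Linear-Q *converges on* a POMDP if, for every initial parameter, $\theta_t$ converges w.p.1.

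### 3.2 A threshold between convergence and undecidability

For $n\in\mathbb N^k$, let $\sigma(n)\in\{0,1\}^k$ indicate the positive coordinates of $n$. A *counter machine* is a partial map $\Delta:\{0,1\}^k\to\{-1,0,1\}^k$, with nonempty domain, such that $\Delta(\sigma)_l\ge0$ whenever $\sigma_l=0$. It moves from $n$ to $n+\Delta(\sigma(n))$, and halts if this is undefined. The machine is *mortal* if it halts from every $n$.

**Theorem 3.1.** *Fix $A\ge2$, $\gamma\in(0,1)$ and $\rho\in(\frac56,1]$. In assertions 2–4, suppose that $\gamma$ is rational and $\gamma^2A>1$.*

1. ***Convergence:*** *If $\gamma^2A\le1$, Linear-Q converges on every regular POMDP.*

2. ***Simulation:*** *From any counter machine one can compute a regular POMDP with rational entries and the following properties. Its reachable beliefs are finite in number and span $\mathbb R^{\mathcal X}$. On these beliefs $Q^*=Q_{\theta^*}$ for some $\theta^*$. For all step sizes (3.2):*
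   - *if the machine is mortal, $\theta_t\to\theta^*$ w.p.1 from every initial parameter;*
   - *otherwise, there is a nonempty open set of initial parameters from which $\|\theta_t\|\to\infty$ with positive probability.*

3. ***Undecidability:*** *For any fixed step sizes (3.2), deciding whether Linear-Q converges on a given rational regular POMDP is $\Pi^0_2$-hard. In particular, neither the convergent nor the nonconvergent instances are recursively enumerable.*

4. ***Universality:*** *There is one POMDP as in assertion 2 with the following property. From any program one can compute a rational initial parameter and a rational $\alpha_0$ such that, with probability at least $0.99$, $\theta_t\to\theta^*$ if the program halts and $\|\theta_t\|\to\infty$ if it does not.*

**Proof** See Appendix A. □

Taking the reachable beliefs as states gives the fully observable statement.

**Corollary 3.2.** *Fix $A\ge2$, a rational $\gamma\in(A^{-1/2},1)$ and step sizes (3.2). It is $\Pi_2^0$-hard to decide whether linear Q-learning on a finite MDP, under the uniform learning policy, converges w.p.1 from every initial parameter. This holds even if the behavior chain is ergodic, the features are nonnegative, linearly independent and sum to one, and $Q^*$ lies in their span.*

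### 3.3 Discussion

#### 3.3.1 Convergence conditions

Assertion 3 limits every method of analysis. Consider any sound system of finite, mechanically checkable convergence certificates, such as matrix inequalities, Lyapunov functions or formal proofs. It must miss some instance on which Q-learning converges. The same holds for certificates of nonconvergence.

The theorem concerns the random iterates (3.1) themselves, and not just their mean dynamics. Assertion 4 shows that the difficulty persists for a fixed model and a given initial parameter.

The difficulty is also not inherited from the undecidability of POMDP planning [14]. Our belief MDPs are finite, so $Q^*$ is computable by linear programming.

#### 3.3.2 Related work

Assertion 1 is included to show that the threshold is exact. For $\gamma^2A<1$ it follows from the negative-drift argument of Melo, Meyn and Ribeiro [16] and Chen et al. [8]. We only add the boundary case.

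The convergence theorem of [17] concerns a different update, which concentrates on prescribed sample points. It is not affected by our result. That update belongs with the sup-norm stable schemes of Gordon [9] and Wang [23].

Baird [2] and Tsitsiklis and Van Roy [22] showed that extrapolation can cause divergence, and our construction uses the same effect as its source of gain. Meyn [18] proved stability under sufficiently greedy learning policies. Mehta and Meyn [15] give further examples in which convergence fails. Lee and Lim [12] study the mean recursion as a switching system. To our knowledge, no earlier result rules out an effective characterization of convergence.

Stability is undecidable for discrete-time piecewise affine and saturated linear systems, by work of Blondel et al. [4, 5]. We follow their use of mortality, in the form given by Kurtz and Simon [11]. Simulating a discrete map with two alternately updated registers is an idea of Branicky [6], and Graça et al. [10] developed robust versions of it. Recurrent networks [21] and replicator dynamics [1] are known to be universal, and online gradient descent can carry out polynomial-space computations [7].

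These constructions choose the dynamics or the data with considerable freedom. Here the update rule is fixed, the data are one random trajectory, and the features are dictated by Bayes' rule.

## 4 POMDPs whose learning dynamics form a network

For $\beta\ge0$, let $\psi_\beta(y)=(|y|-\beta)_+$. A *network* has $N$ units, rational thresholds $\beta_i\ge0$ and rational weights $|W_{ij}|\le\bar W$. Unit $i$ applies $\psi_{\beta_i}$ to $\sum_jW_{ij}z_j$, where $z_j$ is the output of unit $j$. In this section we realize any network inside Linear-Q. We assume that $\gamma$ is rational and $\gamma^2A>1$.

Two effects are used. First, the value of information about one hidden bit has the shape $\psi_\beta$. Second, least squares can amplify this value by about $A^{L/2}$ at a belief that is reached only through $L$ specified actions. Passing the result back through those actions costs $\gamma^L$, leaving a gain of about $(\gamma\sqrt A)^L$.

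### 4.1 The construction

Choose a rational $\kappa\in(0,1)$ with $\gamma^2(1-\kappa)A>1$, and an integer $J$ with $(2\gamma/(1+\gamma))^J\le\kappa$. For even $L\ge2$, put

$$q=\frac{1-\kappa}A,\qquad f=\frac{1-\gamma}{16N},\qquad F=\frac{4fq}{12-3q^L},\qquad\zeta_0=q^{L/2},$$

$$\Gamma_0=\frac{\gamma fq\zeta_0}{4fq\zeta_0^2+2Fq^L},\qquad\Gamma=\frac{\gamma\,(\gamma(1-\kappa))^L\,\Gamma_0}{36N}.$$

Since $2F\le fq$, we have $\Gamma_0\ge\gamma/(5\zeta_0)$, and therefore

$$\Gamma\ge\frac{\gamma^2}{180N}\big(\gamma^2(1-\kappa)A\big)^{L/2}.$$

Take the least even $L\ge 2$ for which $\Gamma\ge\bar W$.

The states are grouped into blocks, and the observation is the name of the block entered. The following states are blocks by themselves.

- The *hub*, which serves as $x^*$.
- A *corridor* of $J$ states. Under every action each leads to the next, and the last leads to the hub.
- *Gates*. Under action 0, a gate leads to its *successor* with probability $1-\kappa$ and to the hub otherwise. The successor is a state or a distribution on a block. Under any other action, a gate leads to the first corridor state.

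Each unit $i$ has the following parts.

- A *regression block* of three states, on which we use the distributions
$$b_i(\xi,\zeta)=\tfrac16\,(2+\xi+\zeta,\ 2-\xi+\zeta,\ 2-2\zeta).$$
- A *choice block* of two states $s=\pm1$. Under every action, the first regression state leads to $s=1$, the second to $s=-1$, and the third to each with probability $1/2$. Thus $b_i(\xi,\zeta)$ is followed by the belief $b_i(\xi)=(\frac12+\frac\xi6,\frac12-\frac\xi6)$.
- Four *entry gates*, with successors $b_i(1,\zeta_0)$, $b_i(-1,\zeta_0)$, $b_i(0,-\zeta_0)$ and $b_i(0,-\zeta_0)$.
- Three *rails*, indexed by $\ell\in\{1,0,-1\}$. Each is a chain of $L$ gates, and the successor of its last gate is $b_i(0,\ell)$.

Under every action, the hub leads to each entry gate with probability $f$, and otherwise to the first corridor state.

From choice state $s$ of unit $i$, action $a$ leads to the first gate of rail $\ell$ of unit $j$ with probability

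$$\frac{1+\mathbb I\{a=0\}\,s\,\epsilon_\ell\,W_{ij}/\Gamma}{12N},\qquad(\epsilon_1,\epsilon_0,\epsilon_{-1})=(1,-1,0).\tag{4.1}$$

The remaining probability, $3/4$, goes to the hub. Action 0 in this choice block earns $\beta_i$. All other rewards are zero.

### 4.2 The associated network

Let $m(b)$ be the stationary frequency of belief $b$, normalized so that the hub has frequency 1. Up to a positive constant factor, the mean update of Linear-Q is

$$h(\theta)_a=\sum_bm(b)\,b\,\big[(\mathbf HQ_\theta)(b,a)-b\cdot\theta_a\big].$$

We study solutions of the perturbed equation

$$\dot\theta(\tau)=h(\theta(\tau))+\omega(\tau),\qquad\tau\ge0,\tag{4.2}$$

where $\omega$ is locally integrable. Given a reference point $\theta^\iota$, specified below, put

$$B(\tau)=\|\theta(0)-\theta^\iota\|+\int_0^\tau\|\omega(s)\|\,ds.$$

Call a function $n$ *negligible* if

$$|n(\tau)|\le C\Big(e^{-c\tau}\|\theta(0)-\theta^\iota\|+\int_0^\tau e^{-c(\tau-s)}\|\omega(s)\|\,ds\Big).$$

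Here and below, $C,c>0$ depend only on the POMDP and may change from line to line. Sums of negligible functions are negligible, as are their convolutions with exponential densities. Both $|n(\tau)|$ and $\int_0^\tau|n|$ are at most $CB(\tau)$. If $B(\infty)<\infty$, then $n(\tau)\to0$.

**Theorem 4.1.** *The POMDP above is regular. Its reachable beliefs are finite in number and span $\mathbb R^{\mathcal X}$, and on them $Q^*=Q_{\theta^*}$ for a rational $\theta^*$.*

*There are linear functionals $y_1,\dots,y_N$ of $\theta$, a rational affine map $\iota\mapsto\theta^\iota$ with $\theta^0=\theta^*$, and a probability density $G$ with the following properties. The density $G$ is a finite convolution of exponential densities, whose rates are rational and computable from $A,\gamma,N,\bar W$. For $\iota\in[0,\infty)^N$ and any solution of (4.2), define*

$$z_i(\tau)=\int_0^\tau G(\tau-s)\,\psi_{\beta_i}(y_i(s))\,ds+\iota_iG(\tau).\tag{4.3}$$

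*Then:*

1. ***Network equation:*** *Each $y_i-\sum_jW_{ij}z_j$ is negligible.*
2. ***Remaining parameters:*** *We have $\|\theta(\tau)-\theta^*\|\le C\big(\|\iota\|+B(\tau)+\sup_{s\le\tau}\|z(s)\|\big)$. If $B(\infty)<\infty$ and $z(\tau)\to0$, then $\theta(\tau)\to\theta^*$.*

**Proof** See Appendix B. □

## 5 Conclusions and future work

Under uniform exploration, Linear-Q always converges on regular POMDPs when $\gamma^2A\le1$. For every rational discount factor beyond that threshold, its convergence is undecidable. With two actions the threshold is about $0.707$, below the discount factors in common use. Exact beliefs and exact representability of $Q^*$ do not remove the obstruction.

Our proof needs a fixed learning policy, and we do not know whether the result extends to $\varepsilon$-greedy exploration. We also leave open the step-size exponents $\rho\in(\frac12,\frac56]$, and the smallest number of features for which universality occurs.

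## A Proof of Theorem 3.1

We first prove assertion 1. We then build a flow that runs a counter machine despite errors, realize that flow through Theorem 4.1, and pass to the random iterates.

### A.1 Convergence up to the threshold

The component of each $\theta_a$ orthogonal to the reachable beliefs is constant and has no effect, so we discard it. Let $\bar H(\theta,b)$ be the expected update direction in (3.1) given $b_t=b$, and let $\bar h(\theta)$ be its stationary mean.

For a stationary transition $(b,a,b')$ and a vector $e=\theta-\theta'$, put $Y=|Q_e(b,a)|$ and $M=\max_u|Q_e(b',u)|$. Stationarity and uniformity of the actions give $\mathbb EM^2\le A\,\mathbb EY^2$. Hence, if $\gamma^2A\le1$,

$$e\cdot\big(\bar h(\theta)-\bar h(\theta')\big)\le\mathbb E[\gamma YM-Y^2]\le-\tfrac12\,\mathbb E(Y-\gamma M)^2.$$

If the last expectation vanishes, then $\sup|Q_e|\le\gamma\sup|Q_e|$ over reachable beliefs, so $e=0$. By compactness and homogeneity, the right side is at most $-c|e|^2$. Thus $-\bar h$ is Lipschitz and strongly monotone, and it has a unique zero $\bar\theta$.

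We handle the Markov noise with the Poisson equation, as in [3]. By uniform ergodicity,

$$\upsilon(\theta,b)=\sum_{k\ge0}\big(\mathbb E[\bar H(\theta,b_k)\mid b_0=b]-\bar h(\theta)\big)$$

is $O(1+|\theta|)$ and Lipschitz in $\theta$, uniformly in $b$. Put $e_t=\theta_t-\bar\theta$ and

$$\Phi_t=1+|e_t|^2+2\alpha_t\,e_t\cdot\upsilon(\theta_t,b_t).$$

For large $t$, $\Phi_t$ is within a factor 2 of $1+|e_t|^2$. Expanding one step gives

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\big(1+C(\alpha_t^2+\alpha_t-\alpha_{t+1})\big)\Phi_t-2c\,\alpha_t|e_t|^2.$$

The sequence $\alpha_t^2+\alpha_t-\alpha_{t+1}$ is summable. The Robbins–Siegmund theorem [20] therefore shows that, w.p.1, $\Phi_t$ converges and $\sum_t\alpha_t|e_t|^2<\infty$. So $|e_t|$ converges, and its limit is 0. This proves assertion 1.

### A.2 A flow that runs a counter machine

Call a function *piecewise linear* if it is built from rational affine functions by finitely many rational linear combinations, maxima and minima. Let

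$$S=\psi_1-\psi_2+\psi_3-\psi_4.$$

This function equals 0 on $[-1,1]$, 1 on $[2,3]$ and 2 on $[4,\infty)$, and is affine between these intervals.

Fix $\eta=1/600$. Given $g:\mathbb R^d\to[0,5]^d$, a *trajectory* of $g$ is a map $x:[t_0,\infty)\to\mathbb R^d$ with 1-Lipschitz coordinates that satisfies the following.

- **(T1)** $|\dot x_i-(S(g_i(x))-1)|\le\eta$ at almost every time at which $x_i\ge1/4$ or $g_i(x)\ge2$.
- **(T2)** Over any interval on which $g_i(x)\ge5/2$, the coordinate $x_i$ falls by at most $\eta$. Over any interval on which $g_i(x)\le5/2$, it rises by at most $\eta$.

The values $0$, $5/2$ and $5$ of $g_i$ thus mean fall, hold and rise. A trajectory *shuts down* if $g(x(t))=0$ for all large $t$.

**Lemma A.1.** *From a counter machine one can compute a piecewise linear $g$ with $g(0)=0$ such that:*

*(a) If the machine is mortal, every trajectory shuts down.*

*(b) From $n\in\mathbb N^k$ one can compute a rational vector $\bar x_n\ge0$ and a rational $\varepsilon_n>0$ with the following property. Suppose that $s\ge1/\varepsilon_n$ and $\|x(t_0)-s\bar x_n\|\le\varepsilon_ns$. If the machine halts from $n$, the trajectory shuts down. Otherwise, one of its coordinates tends to infinity.*

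**Proof** The coordinates are a switch $w$, a clock $(c_0,c_1,c_2)$, and two registers $u,u'\in\mathbb R^{k+1}$. Write $[s]=\min(s_+,1)$ and $p=(c_1-c_0,c_2-c_0)$.

*The clock field.* Let $p^\perp$ be $p$ rotated counterclockwise by a right angle. Fix $R\ge2$ and a piecewise linear $v:\mathbb R^2\to[-\frac12,\frac12]^2$ such that

$$\Big|v(p)-\frac{p/4+3p^\perp/200}{|p|}\Big|\le\frac1{200}\qquad\text{for }|p|\ge R.$$

To obtain $v$, let $K(p)=\max_jn_j\cdot p$ for a sufficiently dense finite set of rational unit vectors $n_j$. The vector with coordinates $K(p+e_l)-K(p)$, $l=1,2$, lies in $[-1,1]^2$. For large $|p|$ it is uniformly close to $p/|p|$. Substitute it for $p/|p|$ in the displayed field.

*The encoding.* A register $u$ represents the counter values $\nu_l=u_l/u_0-2$, for $1\le l\le k$. For $\sigma\in\{0,1\}^k$, let $P_\sigma$ be the polyhedron

$$u_0\ge100,\qquad|u_l-2u_0|\le u_0/8\ \text{ if }\sigma_l=0,\qquad u_l\ge23u_0/8\ \text{ if }\sigma_l=1.$$

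Let $d_\sigma(u)$ be the distance to $P_\sigma$ in the maximum norm. It is piecewise linear by linear programming duality. Distinct $P_\sigma$ are more than 20 apart, as the functional $u_l-\frac52u_0$ shows. If $d_\sigma(u)\le2$, then

$$u_0\ge98,\qquad|\nu_l|\le\tfrac14\ \text{ if }\sigma_l=0,\qquad\nu_l\ge\tfrac34\ \text{ if }\sigma_l=1.\tag{A.1}$$

For $\sigma\in\operatorname{dom}\Delta$, define the linear map $F_\sigma$ by

$$F_\sigma(u)_0=4u_0,\qquad F_\sigma(u)_l=4\big(u_l+\Delta(\sigma)_l\,u_0\big).$$

It performs one step of the machine and multiplies the scale by 4. Its norm is at most 8. Under (A.1), $F_\sigma(u)\ge u+7$ in every coordinate.

*The field.* With $\sigma$ ranging over $\operatorname{dom}\Delta$, put

$$\hat g_{c_0}=\tfrac72,\qquad\hat g_{c_l}=\tfrac72+v_l(p)\quad(l=1,2),$$

$$\hat g_{u'_l}=\tfrac52+\tfrac52\max_\sigma\min\big\{[p_1],\,[3-d_\sigma(u)],\,[F_\sigma(u)_l-u'_l]\big\},$$

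$$\hat g_{u_l}=\tfrac52+\tfrac52\min\big\{[-p_1],\,[u'_l-u_l]\big\}.$$

For these coordinates let $g_i=\min\{5[w-1],\hat g_i\}$. Finally, let

$$\mathrm{alarm}=\max\Big\{\min\big\{[p_1],[\min_\sigma d_\sigma(u)]\big\},\ \big[R+1-\|p\|\big]\Big\},$$

$$g_w=\tfrac52\min\{[w-3],\,1-\mathrm{alarm}\}.$$

Then $g=0$ whenever $w\le1$. By (T1), $\dot w\le-1+\eta$ when $\frac14\le w\le3.2$. So a trajectory shuts down if it ever has $w\le3$. We now follow a trajectory for as long as $w>3$.

*Phases.* If $|p|\le R$ forever, the alarm equals 1 and $w$ falls to 3. Suppose instead that $|p|>R$ at some time. From then on, (T1) shows that the radial speed of $p$ lies in $[0.24,0.26]$ and its tangential speed in $[\frac1{200},\frac1{40}]$. Thus $p$ spirals outward and keeps turning. Since $x$ is 1-Lipschitz, the inequality $\|x\|\le6|p|$ eventually holds, and it persists once it holds. We work from then on.

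Call a half-turn with $p_1\ge0$ a *write phase*, and one with $p_1\le0$ a *copy phase*. The *core* of a phase is its central quarter-turn, on which $|p_1|\ge1$. If $|p|=\varrho$ at the start of a core, the core lasts at least $20\pi\varrho>62\varrho$. By (T2), $u$ moves by at most $\eta$ in a write phase, and $u'$ moves by at most $\eta$ in a copy phase.

Let $u^j,u'^j$ be the registers at the start of the $j$th write phase. Suppose $d_\sigma(u^j)>3/2$ for every $\sigma\in\operatorname{dom}\Delta$. Then the alarm equals 1 throughout the core, so $w$ falls from at most $6\varrho$ to 3. Otherwise there is a unique $\sigma_j\in\operatorname{dom}\Delta$ with $d_{\sigma_j}(u^j)\le3/2$. In that case $[3-d_\sigma(u)]=\mathbb I\{\sigma=\sigma_j\}$ throughout the phase.

*One step of the machine.* In either phase, each coordinate $y$ of the moving register follows a target, namely $F_{\sigma_j}(u)_l$ or $u'_l$. This target stays within $8\eta$ of its initial value $T$. Three facts determine the final value of $y$:

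- By (T2), $y$ never falls by more than $\eta$.
- While $y\ge T+8\eta$, it is held, so it rises by at most $\eta$.
- In the core, $y$ rises at speed at least $1-\eta$ while $y\le T-1-8\eta$. The distance to be covered is at most $48\varrho+6\varrho$, so the core is long enough.

Hence $y$ ends the phase within 2 of $\max(y_{\rm start},T)$.

Put $M=\max(u'^j,F_{\sigma_j}(u^j))$, coordinatewise. Since $M\ge u^j$, the two phases give $\|u^{j+1}-M\|\le4$ and $\|u'^{j+1}-M\|\le3$. In particular $u'^{j+1}\le u^{j+1}+7$. So in all later rounds the maximum defining $M$ is attained by its second argument. Discarding the first round if necessary, we have

$$\|u^{j+1}-F_{\sigma_j}(u^j)\|\le4.$$

It follows that $u_0^j\ge3^ju_0^0$. Let $\nu^j$ be the counter values represented by $u^j$, and put $m_j=\|\nu^j\|+4$. Then

$$\|\nu^{j+1}-\nu^j-\Delta(\sigma_j)\|\le4m_j/u_0^{j+1}.$$

Thus $m_{j+1}\le(1+4/u_0^{j+1})m_j+1$, which gives $m_j\le2(m_0+j)$. Summing,

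$$\sum_j\|\nu^{j+1}-\nu^j-\Delta(\sigma_j)\|\le5m_0/u_0^0.\tag{A.2}$$

*Proof of (a).* Suppose $w>3$ forever. By (A.2), $\nu^j-\sum_{i<j}\Delta(\sigma_i)$ converges. We can therefore write $\nu^j=n^j+\phi+o(1)$, where $\|\phi\|\le\frac12$, $n^j\in\mathbb Z^k$ and $n^{j+1}=n^j+\Delta(\sigma_j)$. For large $j$, (A.1) forces $n^j\in\mathbb N^k$ and $\sigma(n^j)=\sigma_j$. This is an infinite run, so the machine is not mortal.

*Proof of (b).* Put $P=\|n\|+2$ and $\varepsilon_n=1/(1000\lceil R\rceil P)$. Define $\bar x_n$ by

$$w=1,\qquad(c_0,c_1,c_2)=(2P,3P,0),\qquad u=(1,n_1+2,\dots,n_k+2),\qquad u'=0.$$

At time $t_0$ the clock is in a write phase, before its core. We also have $w\ge5$, $|p|\ge2R+2$, $\|x\|\le6|p|$ and $u'\le u$. So the preceding analysis applies from $t_0$, with no round discarded.

Here $\|\nu^0-n\|\le3P\varepsilon_n$, and the right side of (A.2) is at most $15P\varepsilon_n$. By induction, $\nu^j$ is within $1/16$ of the $j$th point $n^j$ of the run from $n$. Consequently $u\in P_{\sigma(n^j)}$ throughout the $j$th write phase.

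If the run halts at $n^j$, then $u^j$ is more than 20 away from every $P_\sigma$ with $\sigma\in\operatorname{dom}\Delta$, so the trajectory shuts down. If the run is infinite, the alarm is 0 for as long as $w\ge4$. By (T2), $w\ge5-\eta$ during that time, so $w$ never reaches 4. Then $c_0\to\infty$ by (T1). □

### A.3 From the flow to the learning dynamics

**Lemma A.2.** *From a counter machine one can compute a network whose POMDP has the following properties. They hold for all solutions of (4.2), with $\iota\ge0$ supported on a designated set of state units.*

*(a) $\|\theta(\tau)\|\le C(1+\tau+\|\iota\|+B(\tau))$.*

*(b) If the machine is mortal and $B(\infty)<\infty$, then $\theta(\tau)\to\theta^*$.*

*(c) There are $B_0>0$ and a computable map $n\mapsto\iota(n)$ with rational values such that the following holds when $\iota=\iota(n)$ and $B(\infty)\le B_0$. If the machine halts from $n$, then $\theta(\tau)\to\theta^*$. Otherwise $\|\theta(\tau)\|\to\infty$.*

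**Proof** *The network.* Let $e$ be piecewise linear. Then $e(x)-e(0)$ is a linear combination of the coordinates of $x$ and the outputs of an acyclic network with input $x$. This follows by induction, because maxima and minima reduce to absolute values, and for $\beta\ge0$,

$$|y+\beta|-\beta=y+2\psi_\beta\Big(\frac{\psi_0(y)-y}2\Big).$$

Negative offsets are handled by changing the sign of $y$.

Take $g$ from Lemma A.1 and an integer $\Lambda\ge1$. We use three kinds of units.

- There are $d$ *state units*, with outputs $z_1,\dots,z_d$.
- Acyclic *logic units* represent $g$ at the input $(z_1,\dots,z_d)/\Lambda$. Let $\tilde g_i$ be the linear combination of outputs that represents $g_i$.
- For each $i\le d$, four further units have the common input $\tilde g_i$, thresholds $1,2,3,4$, and outputs $z_{i,1},\dots,z_{i,4}$.

State unit $i$ has threshold 1 and input $z_i+z_{i,1}-z_{i,2}+z_{i,3}-z_{i,4}$.

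Increasing $\Lambda$ only shrinks weights. We may therefore fix $N$, $\bar W$ and the density $G$ before choosing $\Lambda$.

*Proof of (a).* Put $D_i=G*S(\tilde g_i)\in[0,2]$, with convolution on $[0,\infty)$. By Theorem 4.1, $y_i-z_i-D_i$ is negligible. Since $z_i\ge0$,

$$\psi_1(y_i)=z_i+\varphi_i+n_i,\qquad\varphi_i=\max(D_i-1,-z_i)\in[-1,1],$$

where $n_i$ is negligible. Thus (4.3) is a renewal equation for $z_i$. Its solution is

$$z_i=U*(\varphi_i+n_i)+\iota_iU,\qquad U=\sum_{j\ge1}G^{*j}.\tag{A.3}$$

Let $\mu$ be the mean of $G$, and let $\bar G(\tau)=\int_\tau^\infty G$. The density $G$ is that of the time taken by a finite continuous-time chain to go once around a cycle. Accordingly, $U(\tau)$ is the last rate of the cycle times the probability of being in its last state. Hence $U-1/\mu$ decays exponentially, and $C_0=\int|U-1/\mu|$ has a computable upper bound.

In particular $U$ is bounded, so $z_i\le C(\tau+\|\iota\|+B(\tau))$ for state units. The same bound propagates along the acyclic order to the other units. Assertion 2 of Theorem 4.1 gives (a).

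*The outputs follow a trajectory.* Suppose $B(\infty)<\infty$. Call a function *transient* if it tends to 0 and is bounded by $C(B(\infty)+\|\iota\|e^{-c\tau})$. For $i\le d$, put

$$X_i(\tau)=\frac1\mu\Big(\iota_i+\int_0^\infty n_i+\int_0^\tau\varphi_i\Big).$$

By (A.3),

$$z_i-X_i=(U-1/\mu)*\varphi_i+\text{transient},\tag{A.4}$$

and the convolution is bounded by $C_0$.

Each $X_i$ is $(1/\mu)$-Lipschitz. So for any Lipschitz function $e$ with $e(0)=0$,

$$\big|G*e(X/\Lambda)-e(X/\Lambda)\big|\le\frac{\operatorname{Lip}(e)}\Lambda\big(1+\|X(0)\|\,\bar G\big).$$

The term $\|X(0)\|\bar G$ is transient. Applying this estimate along the acyclic order gives

$$\tilde g_i=g_i(X/\Lambda)+O(1/\Lambda)+\text{transient},$$

$$D_i=S(g_i(X/\Lambda))+O(1/\Lambda)+\text{transient}.$$

The constants in $O(1/\Lambda)$ are computable and do not depend on $\Lambda$. Choose $\Lambda\ge\max(1/\eta,\,4C_0+8)$ so that both $O(1/\Lambda)$ terms are at most $\eta/2$. This fixes the POMDP.

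Let $\tau_0$ be a time after which the transient terms in these two formulas and in (A.4) are at most $\eta/2$. We claim that

$$x(t)=X(\Lambda\mu t)/\Lambda,\qquad t\ge t_0=\tau_0/(\Lambda\mu),$$

is a trajectory of $g$. Its derivative is $\varphi$, so its coordinates are 1-Lipschitz.

To check (T1), suppose first that $x_i\ge1/4$. Then $z_i\ge1$, so $\varphi_i=D_i-1$. Suppose instead that $g_i(x)\ge2$. Then $S(g_i(x))-1\ge0$, while $\varphi_i$ lies between $D_i-1$ and $(D_i-1)_+$. In both cases $\varphi_i$ is within $\eta$ of $S(g_i(x))-1$.

To check (T2), suppose $g_i\ge5/2$ on an interval starting at $\tau_1$, in the original time. There $S(\tilde g_i)\ge1$, so $\varphi_i(\tau)\ge-\bar G(\tau-\tau_1)$. Since $\int\bar G=\mu$, the coordinate $x_i$ falls by at most $1/\Lambda\le\eta$. If $g_i\le5/2$ on the interval, then $S(\tilde g_i)\le1$ and $\varphi_i(\tau)\le\bar G(\tau-\tau_1)$. This gives the other half of (T2).

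*Shutdown implies convergence.* After shutdown, $S(\tilde g_i)=0$, so $D_i\to0$. Eventually $\varphi_i=-\min(z_i,1-D_i)\le0$. By (A.4), $X_i$ is bounded below. Hence it converges, and $\varphi_i$ is integrable.

Now (A.4) gives $z_i-X_i\to0$, so $z_i$ converges. Integrability of $\varphi_i$ forces the limit to be 0. The other outputs then tend to 0 along the acyclic order, and Theorem 4.1 gives $\theta(\tau)\to\theta^*$. Together with Lemma A.1(a), this proves (b).

*Proof of (c).* For a sufficiently small $B_0$, the condition $B(\infty)\le B_0$ allows us to take $\tau_0\le C\log(2+\|\iota\|)$. Put $\iota(n)=\Lambda\mu s\bar x_n$. Then

$$\|x(t_0)-s\bar x_n\|\le C\log(2+s\|\bar x_n\|).$$

Choose an integer $s\ge1/\varepsilon_n$ for which the right side is at most $\varepsilon_ns$. For a fixed machine, such an $s$ is computable from $n$. Lemma A.1(b) now applies. In the halting case, the trajectory shuts down. In the other case some $X_i\to\infty$, so $z_i\to\infty$ and $y_i\to\infty$. Since $y_i$ is a linear functional of $\theta$, we get $\|\theta\|\to\infty$. □

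### A.4 Convergence and divergence of the iterates

Consider the POMDP of Lemma A.2. The transitions $e_t=(b_t,a_t,b_{t+1})$ form a finite irreducible Markov chain, which does not depend on $\theta$. Let $\pi$ be its stationary law.

Write (3.1) as $\theta_{t+1}=\theta_t+\alpha_tH_{e_t}(\theta_t)$. Each $H_e$ is $(1+\gamma)$-Lipschitz in the maximum norm, and $\sum_e\pi(e)H_e=\chi h$ for a constant $\chi>0$. Put

$$\Sigma_e(t)=\sum_{s\ge t}\alpha_s\big(\mathbb I\{e_s=e\}-\pi(e)\big),\qquad\delta_t=\alpha_t+\max_e|\Sigma_e(t)|.$$

For every $\varepsilon>0$, the centered visit counts of a finite irreducible chain are $O(t^{1/2+\varepsilon})$ w.p.1. Summation by parts shows that $\Sigma_e(t)$ exists and that $\delta_t=O(t^{1/2-\rho+\varepsilon})$. Since $\rho>5/6$,

$$I_T=\sup_{t\ge T}\delta_t+\sum_{t\ge T}\alpha_t\delta_t\Big(1+\sum_{s\le t}\alpha_s\Big)$$

is finite and tends to 0 w.p.1.

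Define $\tilde\theta_t=\theta_t+\sum_e\Sigma_e(t)H_e(\theta_t)$. Then

$$\tilde\theta_{t+1}-\tilde\theta_t=\alpha_t\chi h(\theta_t)+\sum_e\Sigma_e(t+1)\big(H_e(\theta_{t+1})-H_e(\theta_t)\big).$$

The last sum is $O(\alpha_t\delta_t(1+\|\theta_t\|))$, and $\|\tilde\theta_t-\theta_t\|\le C\delta_t(1+\|\theta_t\|)$.

Suppose $I_T$ is below a small constant that depends only on the POMDP. Interpolate $(\tilde\theta_t)_{t\ge T}$ linearly, placing $\tilde\theta_t$ at time $\tau=\chi\sum_{s=T}^{t-1}\alpha_s$. The interpolation solves (4.2), with

$$\|\omega(\tau)\|\le C\delta_t(1+\|\tilde\theta(\tau)\|)$$

on the segment that starts at $\tilde\theta_t$. By Lemma A.2(a), $\dot B\le C\delta_t(1+\tau+\|\iota\|+B)$ on that segment. Gronwall's inequality gives

$$B(\infty)\le C\big(\|\theta_T-\theta^\iota\|+(1+\|\iota\|)I_T\big).\tag{A.5}$$

This estimate holds path by path.

*Mortal machines.* On almost every path, choose $T$ with $I_T$ small, and take $\iota=0$. By (A.5) and Lemma A.2(b), $\tilde\theta_t\to\theta^*$. Hence $\theta_t\to\theta^*$, whatever the initial parameter.

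*Other machines.* Suppose the machine runs forever from $n$, and take $\iota=\iota(n)$. By (A.5) and Lemma A.2(c), there is $\varepsilon>0$ such that

$$I_T\le\varepsilon\ \text{ and }\ \|\theta_T-\theta^\iota\|<\varepsilon\quad\Longrightarrow\quad\|\theta_t\|\to\infty.$$

Choose a deterministic $T$ with $\mathbb P[I_T\le\varepsilon]>0$. Some fixed sequence $e_0,\dots,e_{T-1}$ occurs together with this event with positive probability.

Since $\alpha_t(1+\gamma)<1$, each map $\theta\mapsto\theta+\alpha_tH_{e_t}(\theta)$ is a homeomorphism of the parameter space. So the initial parameters that this sequence carries into the $\varepsilon$-ball around $\theta^\iota$ form a nonempty open set. Together with Theorem 4.1, this proves assertion 2.

### A.5 Undecidability and universality

Deciding whether a counter program halts on every input is $\Pi^0_2$-complete. We recall its reduction to mortality [11].

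Given a program, add an input register, a budget and a countdown, and repeat the following loop:

1. Clear all registers except the input and the budget.
2. Increase the budget and copy it to the countdown.
3. Run the program on a copy of the input, decreasing the countdown at each step. Halt if the program halts. Return to step 1 when the countdown is zero.

Every inner loop decreases a register that it does not increase. So from any configuration, the new program either halts or reaches step 1. From there, it halts exactly when the original program halts on the current input. It is therefore mortal exactly when the original program halts on every input.

To put it in the form of Section 3.2, give each program line its own counter, which marks the current line. Define $\Delta$ only on patterns in which exactly one line counter is positive and that line is not a halt instruction. If the positive line counter exceeds 1, the machine halts after its first change of line. Mortality is thus preserved, and assertion 3 follows from assertion 2.

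For assertion 4, apply Lemma A.2 to a universal counter machine [19]. Given a program, let $n$ encode it, and start Linear-Q at $\theta^{\iota(n)}$. Since $\delta_t$ is proportional to $\alpha_0$, we have $I_0\le\alpha_0I$ for an almost surely finite variable $I$ that does not depend on $\alpha_0$. Fix an integer $K$ with $\mathbb P[I\le K]\ge0.99$.

The numbers $K$, $B_0$ and the constants in (A.5) do not depend on the program. From $\iota(n)$ we can therefore compute a rational $\alpha_0$ such that, on the event $I\le K$, (A.5) applies with $T=0$ and gives $B(\infty)\le B_0$. Lemma A.2(c) completes the proof of Theorem 3.1. □

## B Proof of Theorem 4.1

### B.1 Frequencies and the optimal Q-function

Every state is reachable from the hub and leads back to it. There are cycles through the hub of lengths $J+1$ and $J+2$. So the POMDP is regular.

The reachable beliefs are the point masses on singleton blocks, the beliefs $b_i(\xi,\zeta)$ listed in Section 4.1, and $b_i(\xi)$ for $\xi=0,\pm1$. They span $\mathbb R^{\mathcal X}$. The balance equations give the following frequencies.

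| Belief | Frequency |
|---|---|
| each entry gate | $f$ |
| $b_i(1,\zeta_0)$, $b_i(-1,\zeta_0)$, $b_i(1)$, $b_i(-1)$ | $fq$ each |
| $b_i(0,-\zeta_0)$ | $2fq$ |
| $k$th gate of a rail | $Fq^{k-1}$ |
| $b_i(0,\ell)$, for $\ell=0,\pm1$ | $Fq^L$ each |
| $b_i(0)$ | $2fq+3Fq^L$ |

The only equation that needs checking is the one for the first gate of a rail. The terms involving $W$ in (4.1) cancel by symmetry in $\xi$, and the inflow is $(4fq+3Fq^L)/12=F$.

All corridor states have the same frequency $\lambda_0\ge1-4Nf\ge3/4$. Every gate has frequency at most $f\le(1-\gamma)\lambda_0/2$.

Consider the Q-functions that, for each action, are constant on the beliefs of each block and agree across the three rails of each unit. Since $\sum_\ell\epsilon_\ell=0$, the operator $\mathbf H$ preserves this closed set. So the set contains $Q^*$. Thus $Q^*=Q_{\theta^*}$, where each $\theta^*_a$ is constant on blocks. The vector $\theta^*$ is rational, and it is nonnegative because the rewards are.

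### B.2 Coordinates that evolve as filters

Suppressing the unit index, write

$$Q_\theta(b(\xi,\zeta),a)=c_a+p_a\xi+o_a\zeta,\qquad Q_\theta(b(\xi),a)=k_a+s_a\xi.$$

Call $p_a,o_a,s_a$ *slopes*. Call $c_a$, $k_a$ and the parameters of singleton blocks *levels*. Together they are linear coordinates for $\theta$, and all slopes vanish at $\theta^*$. Let $y_i$ be the slope $s_0$ of unit $i$.

Say that a coordinate $u$ *filters* $T$ at rate $\lambda$ if

$$\dot u=\lambda(T-u)+O(\|\omega\|).$$

A singleton parameter filters its Bellman target at a rate equal to its frequency.

In a regression block, the vectors $(2,2,2)$, $(1,-1,0)$ and $(1,1,-2)$ are orthogonal. By the table, the functions $1,\xi,\zeta$ are also orthogonal under $m$. Hence each of $c_a,p_a,o_a$ filters the corresponding least-squares coefficient of the Bellman target. The same argument applies to $k_a$ and $s_a$. All rates are rational, and none depends on the action, the unit or $W$.

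Let $\lambda_o$ be the rate of $o_a$. Define $\theta^\iota$ from $\theta^*$ by setting $o_a=\Gamma_0\lambda_o\iota_i$ in unit $i$, for all $a$.

Write $\simeq$ and $\gtrsim$ for equality and inequality up to a negligible function. Put $E_\lambda(\tau)=\lambda e^{-\lambda\tau}$ for $\tau\ge0$. Extend the solution by $\theta^*$ to negative times, and let convolutions run over the whole past. If $u$ filters $T$ at rate $\lambda$, variation of constants gives $u\simeq E_\lambda*T$. The one exception is $o_a$, which has the additional term $\Gamma_0\iota_iE_{\lambda_o}$.

Write $V=V_{\theta(\tau)}$. Let $d_j$ be the value of $V$ at the first gate of rail 1 of unit $j$, minus its value at the first gate of rail 0. Under $b_i(\xi)$, the choice state has mean $\xi/3$. By (4.1), the Bellman target at $(b_i(\xi),a)$ is a term independent of $\xi$ and $a$, plus

$$\mathbb I\{a=0\}\Big(\beta_i+\xi\,\frac{\gamma}{36N\Gamma}\sum_jW_{ij}d_j\Big).$$

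Therefore

$$y_i\ \text{ filters }\ \frac{\gamma}{36N\Gamma}\sum_jW_{ij}d_j.\tag{B.1}$$

For $a\ne0$, we also get $s_a\simeq0$ and $k_0-k_a\simeq\beta_i$. It follows that

$$V(b_i(\xi))\simeq k_1+(\beta_i+\xi y_i)_+,$$

and hence

$$V(b_i(1))+V(b_i(-1))-2V(b_i(0))\simeq\psi_{\beta_i}(y_i).$$

The Bellman target at $b_i(\xi,\zeta)$ is $\gamma V(b_i(\xi))$, for every action. By the table, its least-squares coefficient on $\zeta$ is $\Gamma_0$ times this second difference. Thus

$$o_a\simeq\Gamma_0\big(E_{\lambda_o}*\psi_{\beta_i}(y_i)+\iota_iE_{\lambda_o}\big).\tag{B.2}$$

Within a regression block or the corridor, all actions have the same targets. Their parameters therefore differ by negligible functions.

### B.3 The rails transmit linearly

We show that action 0 is greedy along rails 0 and 1, up to a negligible error.

Let $u$ be the vector of action-1 parameters of the hub, the corridor and all gates. Under action 1 these states lead only to one another. Since $V\ge Q_\theta(\cdot,1)$,

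$$\dot u\ge M(\gamma P-I)u-\|\omega\|\mathbf 1,$$

where $M$ is a positive diagonal matrix and $P$ is stochastic. The exponential of $\tau M(\gamma P-I)$ has nonnegative entries and decays exponentially. Since $\theta^*\ge0$, we obtain $u\gtrsim0$. Hence $V\gtrsim0$ at all these states.

Applying the filter identities in turn, we get $k_1\gtrsim0$, then $V(b_i(\xi))\gtrsim0$, and then $c_0\gtrsim0$. By (B.2), $o_0\gtrsim0$ as well. So $V(b_i(0,\ell))\gtrsim0$ for $\ell=0,1$.

Let $v$ be the value of $V$ at the hub, so that $v\simeq v_+$. Consider a gate $x$ of rail 0 or 1, with frequency $\lambda$. Its successor has value $\gtr 0$ up to a negligible function, by the preceding paragraph. Therefore

$$\theta_0(x)\gtrsim\gamma\kappa\,E_\lambda*v_+.$$

For $a\neq0$, following the corridor gives

$$\theta_a(x)\simeq\gamma^{J+1}E_\lambda*E_{\lambda_0}^{*J}*v_+.$$

Direct integration, together with $\lambda\le(1-\gamma)\lambda_0/2$, gives the pointwise bound

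$$E_\lambda*E_{\lambda_0}\le\frac{\lambda_0}{\lambda_0-\lambda}\,E_\lambda\le\frac2{1+\gamma}\,E_\lambda.$$

By the choice of $J$, it follows that $\theta_0(x)\gtrsim\theta_a(x)$. Thus $V(x)\simeq\theta_0(x)$.

Now subtract the equations for the $k$th gates of rails 1 and 0. They have the same rate $Fq^{k-1}$, and the hub terms cancel. Up to a negligible function, the difference of their values is therefore $\gamma(1-\kappa)E_{Fq^{k-1}}$ convolved with the difference at their successors.

At the end of the rails, $V(b_j(0,1))-V(b_j(0,0))\simeq o_0$. Consequently,

$$d_j\simeq(\gamma(1-\kappa))^L\,E_F*E_{Fq}*\cdots*E_{Fq^{L-1}}*o_0.\tag{B.3}$$

Let $G$ be the convolution of $E_{\lambda_o}$, these $L$ densities, and the density of the filter in (B.1). Combining (B.1)–(B.3) with the definition of $\Gamma$ gives

$$y_i\simeq\sum_jW_{ij}z_j.$$

This is assertion 1.

### B.4 The remaining parameters

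We first bound the slopes. Assertion 1 controls $s_0$, the other $s_a$ are negligible, and (B.2) controls $o_a$. The slope $p_a$ filters $\frac\gamma2\big(V(b_i(1))-V(b_i(-1))\big)$, whose absolute value is at most $\max_a|s_a|$.

So up to time $\tau$ all slopes are bounded by

$$C\Big(\|\iota\|+B(\tau)+\sup_{s\le\tau}\|z(s)\|\Big).$$

They also tend to 0 if $B(\infty)<\infty$ and $z\to0$.

Let $\mathcal S(\tau)$ be the largest absolute slope. Let $\mathcal E(\tau)$ be the largest deviation of a level from its value at $\theta^*$. Each level filters a reward plus $\gamma$ times an average of values of $V$. This target differs from its value at $\theta^*$ by at most $\gamma(\mathcal E+2\mathcal S)$. Hence

$$\sup_{s\le\tau}\mathcal E(s)\le\gamma\sup_{s\le\tau}\mathcal E(s)+2\sup_{s\le\tau}\mathcal S(s)+CB(\tau).$$

Since $\gamma<1$, this proves the bound in assertion 2.

If $B(\infty)<\infty$ and $z\to0$, then $\mathcal E$ is bounded. The same filter identities give $\limsup\mathcal E\le\gamma\limsup\mathcal E$. So $\mathcal E\to0$, and $\theta(\tau)\to\theta^*$. □
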